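\documentclass{IEEEtran}
\onecolumn
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{notation}{Notation}
\newcommand{\mb}{\mathbf}
\newcommand{\lra}{\leftrightarrow}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cQ}{\mathcal{Q}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A Dichotomy for Two-Decoder Gaussian Rate-Distortion\\ under Block Covariance Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study lossy compression of a Gaussian vector for two decoders with different jointly Gaussian side information, under constraints on the two error covariance matrices. The conditional covariances of the source are assumed invertible. If the side information is degraded, the rate-distortion function is a log-determinant program, even when the constraints are placed on blocks of $N$ samples. We show that no other source has this property. For every non-degraded source and all large $N$, the rate-distortion function of the blocks is not given by any finite-dimensional optimization built from arithmetic, exponentials and logarithms. If the covariances are rational, it is not computable. The same conclusions hold without blocking for every source that satisfies an eigenvalue condition, which requires in particular that each decoder be the stronger one in a large but fixed number of directions. For these sources, neither the Minimax lower bound nor the Gaussian Heegard--Berger scheme with any fixed number of letters is tight at all distortions.
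\end{abstract}

\section{Introduction}

An encoder sends one description of a source to two decoders, and each decoder combines it with side information that the encoder does not see. This is the two-decoder problem of Heegard and Berger~\cite{HB}. We treat the case in which the source and the side information are jointly Gaussian vectors and each decoder has a bound on its error covariance matrix.

The optimal rate is known when one side information vector is a degraded version of the other~\cite{HB}. Solutions beyond this case include a class with conditionally less noisy side information~\cite{TOW} and the product of two sources that are degraded in opposite orders~\cite{Watanabe}. Unal and Wagner~\cite{UW} took up the general vector Gaussian problem. They split the signal space into a region where the first decoder is stronger and a region where the second is, and they proved four lower bounds, of which the Minimax bound is the strongest (see also~\cite{UWLP}). This gave the optimal rate for small scaled identity constraints, for small trace constraints, and for componentwise constraints when the conditional covariances are diagonal. It is natural to ask which non-degraded sources admit a formula that is valid for all covariance constraints.

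We show that there is no such formula once both regions have large enough dimension, provided that neither overwhelms the other in the sense of Definition~\ref{def:mismatch}. The required dimension is an absolute constant. For each such source, the rate-distortion function is not a finite-dimensional optimization of expressions in exponentials and logarithms, even one tailored to that source and containing arbitrary real constants. If the source has rational covariances, the function is not computable, and no algorithm can list lower bounds that approach it everywhere. Long blocks of any non-degraded source satisfy the condition. Degradedness is therefore necessary and sufficient for a formula to exist at every block size. The negative results apply, for instance, to blocks of a non-degraded bivariate source of the kind in~\cite{Watanabe}, for which~\cite{UW} gives a closed form under componentwise constraints.

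Undecidability is known elsewhere in network information theory, for example in network coding~\cite{Li}. The closest work is that of Wydaeghe~\cite{Wyd}, who constructs Gaussian relay and interference networks with many nodes whose capacities are noncomputable numbers. That paper also applies the theorem $\mathrm{MIP}^*=\mathrm{RE}$~\cite{JNVWY} to subspaces of a code block, and it also tests data of unbounded length with a fixed set of matrix equations. There the equations are wired into a network built for the purpose. Here there are only one encoder and two decoders, and the source is given to us. Only the distortion constraints may be chosen.

The proof uses constraints under which each decoder needs one part of the source at very high resolution and the other decoder's part at a coarser resolution. The common message leaves some uncertainty in each part, and rate is lost if the side information couples the two uncertainties. The two decoders couple them differently, so the encoder cannot cancel both couplings. It must instead confine the uncertainties to subspaces of the code block that are orthogonal for a certain bilinear form. We show that every nearly lossless choice in this sense, Gaussian or not, produces such subspaces. By Sylvester's law of inertia, the bilinear form can be prescribed by a change of coordinates, which is why the source need not be designed. One fixed form then suffices to encode the halting problem.

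Section~\ref{sec:def} formulates the problem, and Section~\ref{sec:known} recalls the known bounds. Section~\ref{sec:main} states the results and introduces the distortion constraints used to prove them. Sections~\ref{sec:ach} and~\ref{sec:conv} give the direct and converse arguments. Section~\ref{sec:concl} discusses what remains open. Two purely algebraic steps are in the appendices.

\section{Problem Definition}
\label{sec:def}

A \emph{source} is a zero-mean jointly Gaussian triple $(\mb X,\mb Y_1,\mb Y_2)$, with $\mb X\in\mathbb R^k$, for which the conditional covariances $K_{\mb X|\mb Y_i}$ are invertible. We write $P_i=K_{\mb X|\mb Y_i}^{-1}$. The source is \emph{rational} if its joint covariance matrix is rational. Its \emph{$N$th power} is the source formed by stacking $N$ independent copies. Logarithms are natural.

\begin{definition}
A \emph{code} of block length $n$ consists of an encoder $f(\mb X^n)$ with finitely many values and two decoders $\widehat{\mb X}_i^n=g_i(f(\mb X^n),\mb Y_i^n)$. Its \emph{rate} is $1/n$ times the logarithm of the number of values. Its \emph{error covariances} are
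\[
\frac1n\sum_{t=1}^n\E\big[(\mb X_t-\widehat{\mb X}_{it})(\mb X_t-\widehat{\mb X}_{it})^T\big],\qquad i\in\{1,2\}.
\]
For a pair $\mb D=(D_1,D_2)$ of positive definite matrices, the \emph{rate-distortion function} $R(\mb D)$ is the infimum of all $R$ such that, for every $\epsilon>0$, some code has rate at most $R+\epsilon$ and error covariances at most $D_i+\epsilon I$ in the positive semidefinite order.
\end{definition}

The function $R$ is finite and nonincreasing. It is convex by time sharing, and hence continuous. It is unchanged when $\mb X$ and $D_i$ are replaced by $T\mb X$ and $TD_iT^T$ with $T$ invertible.

\begin{definition}
\label{def:mismatch}
Let $\nu_1,\dots,\nu_k$ be the logarithms of the eigenvalues of $P_2^{-1}P_1$. The source is \emph{degraded} if no two of them have opposite signs, that is, if $P_1\preceq P_2$ or $P_2\preceq P_1$. It is \emph{$a$-mismatched} if the following holds for each of the two signs: at least $a$ of the $\nu_j$ have that sign, and the $a$ smallest of their absolute values sum to less than the sum of all $|\nu_j|$ with $\nu_j$ of the opposite sign.
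\end{definition}

For example, a source with $|K_{\mb X|\mb Y_1}|=|K_{\mb X|\mb Y_2}|$ is $a$-mismatched as soon as $P_1-P_2$ has more than $a$ eigenvalues of each sign.

\begin{definition}
A set or function is \emph{tame} if it is definable, with real parameters, in an o-minimal expansion of the real field with exponentiation.
\end{definition}

Only the following facts about this notion are needed. Anything defined using real constants, arithmetic, $\exp$, $\log$, inequalities, logical connectives, and quantifiers over finitely many real variables is tame~\cite{Wilkie}. This covers finitely nested infima and suprema over matrices of fixed size. Anything defined by the same means from one tame object is tame. Finally, a tame subset of $\mathbb R$ is a finite union of points and intervals.

\begin{notation}
For $J\succeq0$, an \emph{observation of $\mb X$ with information matrix $J$} is $J^{1/2}\mb X+\mb N$, with $\mb N$ standard Gaussian and independent of everything else. It can be simulated from any observation with a larger information matrix. Given some components of $\mb X$, it is equivalent to an observation of the other components whose information matrix is the corresponding principal submatrix of $J$. The side information $\mb Y_i$ is equivalent to an observation with information matrix $P_i-K_{\mb X}^{-1}$.
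\end{notation}

\begin{notation}
A matrix \emph{of order $n$} is an array of $n\times n$ blocks. We list $\mb X^n$ component by component, so that its covariance matrix has order $n$. A fixed matrix $C$ acts on such arrays as $C\otimes I_n$. For $G$ of order $n$, the matrix $\overline G$ is obtained by replacing each block with $1/n$ times its trace. We put
\[
\tau(G)=\tfrac1n\Tr G,\qquad \|G\|_2=\tau(G^TG)^{1/2},\qquad \|G\|_1=\tau\big((G^TG)^{1/2}\big),
\]
and $\|G\|$ is the operator norm. Then $\|GG'\|_1\le\|G\|_2\|G'\|_2$ and $\|G\|_2^2\le\|G\|\,\|G\|_1$, and the entries of $\overline G$ are bounded by $\|G\|_1$. A \emph{projection} is a symmetric idempotent matrix.
\end{notation}

\section{Known Bounds}
\label{sec:known}

Let $(\mb W,\mb U,\mb V)$ be jointly Gaussian with the source, with $(\mb W,\mb U,\mb V)\lra\mb X\lra(\mb Y_1,\mb Y_2)$. The Heegard--Berger scheme~\cite{HB,TCG,UW} attains the error covariances $K_{\mb X|\mb W,\mb U,\mb Y_1}$ and $K_{\mb X|\mb W,\mb V,\mb Y_2}$ at rate $\max\{R_1,R_2\}$, where
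\begin{equation}
\label{eq:HB}
R_1=I(\mb X;\mb W,\mb U|\mb Y_1)+I(\mb X;\mb V|\mb W,\mb Y_2),\qquad
R_2=I(\mb X;\mb W,\mb V|\mb Y_2)+I(\mb X;\mb U|\mb W,\mb Y_1).
\end{equation}
The \emph{$n$-letter Gaussian scheme} applies this to $\mb X^n$. The rate is then divided by $n$, and an error covariance $G$ for $\mb X^n$ becomes $\overline G$ for $\mb X$.

The Minimax bound~\cite[Theorem 1]{UW} states that $R(\mb D)$ is at least
\begin{equation}
\label{eq:mLB}
R_{\mathrm{mLB}}(\mb D)=\sup_{\mb Y}\inf_{\mb W,\mb U,\mb V}\max\big\{I(\mb X;\mb W,\mb U|\mb Y_1)+I(\mb X;\mb V|\mb W,\mb U,\mb Y),\
I(\mb X;\mb W,\mb V|\mb Y_2)+I(\mb X;\mb U|\mb W,\mb V,\mb Y)\big\}.
\end{equation}
Here $\mb X\lra\mb Y\lra(\mb Y_1,\mb Y_2)$ and $(\mb W,\mb U,\mb V)\lra\mb X\lra(\mb Y,\mb Y_1,\mb Y_2)$, with $K_{\mb X|\mb W,\mb U,\mb Y_1}\preceq D_1$ and $K_{\mb X|\mb W,\mb V,\mb Y_2}\preceq D_2$. None of these auxiliary variables need be Gaussian.

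Suppose that $P_1\preceq P_2$. Gaussian auxiliary variables are optimal in the enhancement bound of~\cite[Proposition 1 and Lemma 1]{UW}, and with $\mb Y=\mb Y_2$ that bound meets (\ref{eq:HB}). Hence
\begin{equation}
\label{eq:degraded}
R(\mb D)=\inf\Big\{\frac12\log\frac{|P_1+S|\,|P_2+S'|}{|P_1|\,|P_2+S|}\ :\ 0\preceq S\preceq S',\ \ P_1+S\succeq D_1^{-1},\ \ P_2+S'\succeq D_2^{-1}\Big\}.
\end{equation}

\section{Main Results}
\label{sec:main}

\subsection{Statements}

We call $R$ \emph{computable} if an algorithm approximates $R(\mb D)$ to any requested accuracy for every rational $\mb D$. The algorithm may depend on the source.

\begin{theorem}
\label{thm:main}
There is an absolute constant $k_0$ such that the following hold for every $k_0$-mismatched source.
\begin{enumerate}
\item The function $R$ is not tame.
\item If the source is rational, the set of true inequalities $R(\mb D)>x$, with $\mb D$ and $x$ rational and $0\prec D_i\prec K_{\mb X|\mb Y_i}$, is not recursively enumerable. In particular, $R$ is not computable.
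\end{enumerate}
\end{theorem}

\begin{theorem}
\label{thm:dich}
If a source is degraded, the rate-distortion function of each of its powers is tame, and it is computable if the source is rational. If a source is not degraded, then for all sufficiently large $N$ the rate-distortion function of its $N$th power is not tame, and it is not computable if the source is rational.
\end{theorem}

\begin{theorem}
\label{thm:bounds}
For every $6$-mismatched source there is a $\mb D$ with $R_{\mathrm{mLB}}(\mb D)<R(\mb D)$. For every $k_0$-mismatched source and every $n$, there is a $\mb D$ at which the $n$-letter Gaussian scheme with time sharing is strictly suboptimal.
\end{theorem}

One scalar constraint per decoder is enough for uncomputability, if its weights are part of the input.

\begin{corollary}
\label{cor:weighted}
Fix a rational $k_0$-mismatched source. No algorithm, given rational $\Theta_1,\Theta_2\succ0$ and $x_1,x_2>0$, computes the optimal rate when the error covariances $E_i$ must satisfy $\Tr(\Theta_iE_i)\le x_i$.
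\end{corollary}

\begin{remark}
The statements about computability rely on $\mathrm{MIP}^*=\mathrm{RE}$, quoted as Theorem~\ref{thm:MIP} in Appendix~\ref{app:universal}. The statements about tameness and Theorem~\ref{thm:bounds} do not.
\end{remark}

\subsection{A Family of Distortion Constraints}

All of these results come from embedding the following problem in the rate-distortion function.

\begin{definition}
A \emph{system} is a list $C_1,\dots,C_L$ of rational $r\times r$ matrices. Let $\mathcal P=\{\rho:0\preceq\rho\preceq I_r\}$. The set $\cQ_0\subseteq\mathcal P$ consists of all $\overline\pi$, where $\pi$ is an $rn\times rn$ projection of any order $n$ with $\pi C_l\pi=0$ for all $l$. The set $\cQ\subseteq\mathcal P$ consists of all limits of $\overline\pi$ along sequences of projections, of any orders, for which $\|\pi C_l\pi\|_2\to0$ for all $l$.
\end{definition}

Fix a system and put $m=r(L+2)$. We divide $m\times m$ matrices into $r\times r$ blocks indexed by $0,\dots,L+1$. Let $A$ be the symmetric matrix whose only nonzero blocks on or above the diagonal are
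\[
A_{0l}=C_l\quad(1\le l\le L),\qquad A_{l,L+1}=I\quad(0\le l\le L).
\]
Let $B=\diag(b_0I,\dots,b_{L+1}I)$, where the $b_l>1$ are distinct integers so large that $\Gamma=2B+A\succ0$. Define
\[
M=\begin{pmatrix}0&-(B+I)\\-(B-I)&\Gamma\end{pmatrix},\quad
\Lambda=\begin{pmatrix}I_m&0\\0&0\end{pmatrix},\quad
\Delta_1=\begin{pmatrix}\Lambda&M\\M^T&0\end{pmatrix},\quad
\Delta_2=\begin{pmatrix}0&-M\\-M^T&\Lambda\end{pmatrix}.
\]

\begin{lemma}
\label{lem:normal}
The matrix $\Delta_1-\Delta_2$ is nonsingular. If the source is $2m$-mismatched, then after an invertible linear change of coordinates we have $\mb X=(\mb X_1,\mb X_2,\mb X_3)$ with $\mb X_1,\mb X_2\in\mathbb R^{2m}$, and
\[
P_i=\diag(P_0+\Delta_i,\ \widetilde P_i),\qquad i\in\{1,2\},
\]
for a symmetric $P_0$. Moreover, there is an $S\succ0$ such that $\Sigma_i=(\widetilde P_i+S)^{-1}$ satisfies $|P_1||\Sigma_1|=|P_2||\Sigma_2|$. For a rational source, $S$ and the change of coordinates can be chosen with algebraic entries.
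\end{lemma}

\begin{proof}
Suppose that $(x,y)$ is in the kernel of $\Delta_1-\Delta_2$. Taking the inner product with $(x,-y)$ gives $\Lambda x=\Lambda y=0$. Then $My=M^Tx=0$, so $x=y=0$ because $M$ is invertible. The matrix $\Delta_1-\Delta_2$ is positive semidefinite on the first $2m$ coordinates and negative semidefinite on the rest. It therefore has $2m$ eigenvalues of each sign.

Choose coordinates in which $P_2=I$ and $P_1=\diag(e^{\nu_j})$. Let $\mathcal G$ index, for each sign, the $2m$ values $\nu_j$ of that sign nearest to zero. Let $\mb X_3$ consist of the other coordinates. For $S=\diag(s_j)$,
\[
\log\frac{|P_1||\Sigma_1|}{|P_2||\Sigma_2|}=\sum_{j\in\mathcal G}\nu_j+\sum_{j\notin\mathcal G}\Big(\nu_j-\log\frac{e^{\nu_j}+s_j}{1+s_j}\Big).
\]
The $j$th term of the last sum tends to $0$ as $s_j\to0$ and to $\nu_j$ as $s_j\to\infty$. By Definition~\ref{def:mismatch} the expression takes both signs, so it vanishes for some $S\succ0$.

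By Sylvester's law of inertia, a change of the coordinates in $\mathcal G$ turns that part of $P_1-P_2$ into $\Delta_1-\Delta_2$. This multiplies $|P_1|$ and $|P_2|$ by the same factor. For a rational source, all the requirements are polynomial equations and inequalities with rational coefficients, so they have an algebraic solution.
\end{proof}

Until Section~\ref{sec:proofs} we fix a $2m$-mismatched source and use these coordinates. For $\rho\in\mathcal P$ and small $\sigma>0$, put
\[
\delta=\sigma^9,\qquad Q=Q(\rho)=\diag(\rho,\dots,\rho,I-\rho)\in\mathbb R^{m\times m},\qquad F(Q)=\begin{pmatrix}I&Q\\Q&Q\end{pmatrix}\succeq0.
\]
The distortion constraints $\mb D(\rho,\sigma)$ and the benchmark rate $R_0(\sigma)$ are
\begin{gather}
D_1=\diag\big(\delta^2I,\ \sigma F(Q)+\delta I,\ \Sigma_1\big),\qquad
D_2=\diag\big(\sigma F(Q)+\delta I,\ \delta^2I,\ \Sigma_2\big),\\
R_0(\sigma)=-\tfrac12\log\big(|P_1||\Sigma_1|\big)-4m\log\delta-\gamma,\qquad \gamma=\tfrac m2\log(1+\sigma).
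\end{gather}
For small $\sigma$ we have $0\prec D_i\prec K_{\mb X|\mb Y_i}$. We shall show that the rate $R_0(\sigma)+O(\delta)$ is achievable if $\rho\in\cQ_0$, and only if $\rho\in\cQ$. Constants in $O(\cdot)$ never depend on $\rho$, on $\sigma$, or on any block length.

\section{Achievable Scheme}
\label{sec:ach}

\begin{proposition}
\label{prop:ach}
There are rational constants $c,\sigma_0>0$ such that the following hold for $0<\sigma\le\sigma_0$ and $\rho\in\mathcal P$.
\begin{enumerate}
\item If $\|\rho-\rho'\|\le\sigma^9$ for some $\rho'\in\cQ_0$, then $R(\mb D(\rho,\sigma))\le R_0(\sigma)+c\sigma^9$.
\item In all cases, $R_{\mathrm{mLB}}(\mb D(\rho,\sigma))\le R_0(\sigma)+c\sigma^9$.
\end{enumerate}
\end{proposition}

\begin{proof}
1) Let $\rho'=\overline\pi$, where $\pi$ has order $n$ and $\pi C_l\pi=0$. The projection $\Pi=\diag(\pi,\dots,\pi,I-\pi)$ commutes with $B$ and satisfies $\Pi A\Pi=0$. Hence $T=\binom{I}{\Pi}$ satisfies
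\begin{equation}
\label{eq:T}
TT^T=F(\Pi),\qquad T^T\Lambda T=I,\qquad T^TMT=\Pi\Gamma\Pi-(B+I)\Pi-\Pi(B-I)=0.
\end{equation}
Define $d$ by $d^{-1}=\delta^{-2}+\|M\|^2\delta^{-1}$, and put
\[
G=\sigma F(\Pi)+dI,\qquad\Phi_0=\diag(G,G),\qquad\Phi_1=\diag(dI,G),\qquad\Phi_2=\diag(G,dI).
\]
Let $\mb W,\mb U,\mb V$ be observations of $\mb X^n$ with independent noises and information matrices
\[
\diag(\Phi_0^{-1}-P_0,\ S),\qquad\diag(\Phi_1^{-1}-\Phi_0^{-1},\ 0),\qquad\diag(\Phi_2^{-1}-\Phi_0^{-1},\ 0).
\]
These are positive semidefinite for small $\sigma$, since $dI\preceq G\preceq O(\sigma)I$.

The error covariance of Decoder $i$ for $\mb X^n$ is $\diag((\Phi_i^{-1}+\Delta_i)^{-1},\Sigma_i)$. Since $\Delta_1\succeq-\diag(\|M\|^2\delta^{-1}I,\delta I)$,
\begin{equation}
\label{eq:dist}
(\Phi_1^{-1}+\Delta_1)^{-1}\preceq\diag\big(\delta^2I,\ (G^{-1}-\delta I)^{-1}\big)\preceq\diag\big(\delta^2I,\ G+O(\sigma^2\delta)I\big).
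\end{equation}
Also $\overline G\preceq\sigma F(Q)+O(\sigma\delta)I$. Thus the constraint $D_1$ is met for small $\sigma$, and the same argument applies to $D_2$.

Because $|\Phi_0|=d^{-4mn}|\Phi_1||\Phi_2|$, the first rate in (\ref{eq:HB}), per source letter, is
\begin{equation}
\label{eq:rate}
-\frac12\log\big(|P_1||\Sigma_1|\big)-2m\log d+\frac1{2n}\log\frac{|I+\Phi_1\Delta_1|\,|I+\Phi_2\Delta_2|}{|I+\Phi_0\Delta_2|}.
\end{equation}
Each $\Phi_j\Delta_i$ has norm $O(\sigma)$, so setting $d=0$ in the last term changes it by $O(d)$, uniformly in $n$. At $d=0$, Sylvester's determinant identity and (\ref{eq:T}) give
\[
|I+\Phi_i\Delta_i|=1,\qquad|I+\Phi_0\Delta_i|=(1+\sigma)^{mn},\qquad i\in\{1,2\}.
\]
Since $\log d=2\log\delta+O(\delta)$, the rate (\ref{eq:rate}) is $R_0(\sigma)+O(\delta)$. So is the second rate, because $|P_2||\Sigma_2|=|P_1||\Sigma_1|$.

2) Take $n=1$ and $G=\sigma F(Q)+dI$, with $\Phi_1,\Phi_2$ as above. Let $\widetilde{\mb U}$ be an observation with information matrix $\diag(d^{-1}I-P_0,S)$. From it, simulate observations $\mb U$ and $\mb V$ with information matrices $\diag(\Phi_i^{-1}-P_0,S)$ for $i=1$ and $2$. Let $\mb W$ be constant. By (\ref{eq:dist}), this triple is feasible in (\ref{eq:mLB}).

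For every admissible $\mb Y$, the Markov conditions give
\[
I(\mb X;\mb V|\mb U,\mb Y)\le I(\mb X;\widetilde{\mb U}|\mb U,\mb Y)\le I(\mb X;\widetilde{\mb U}|\mb U,\mb Y_2).
\]
The first entry of the maximum in (\ref{eq:mLB}) is therefore at most
\[
-\frac12\log\big(|P_1||\Sigma_1|\big)-2m\log d+\frac12\log\frac{|I+\Phi_1\Delta_1|\,|I+d\Delta_2|}{|I+\Phi_1\Delta_2|}.
\]
At $d=0$ the numerator is $1$ and the denominator is $|I+\sigma F(Q)\Lambda|=(1+\sigma)^m$. The bound is thus $R_0(\sigma)+O(\delta)$. The second entry is handled in the same way.
\end{proof}

\section{Converse Results}
\label{sec:conv}

\subsection{Codes Near the Benchmark Rate}

\begin{proposition}
\label{prop:conv}
Suppose that $\sigma_j\to0$, that $\rho_j\to\rho$ in $\mathcal P$, and that $R(\mb D(\rho_j,\sigma_j))\le R_0(\sigma_j)+c\sigma_j^9$ for all $j$. Then $\rho\in\cQ$.
\end{proposition}

We use two lemmas. The first is known~\cite{PP,RPD}. The conditional form stated here follows by averaging over $\mb Z$.

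\begin{lemma}
\label{lem:immse}
Let $\mb A$ be a random vector with finite fourth moments and with $h(\mb A|\mb Z)$ finite. Let $\mb Y_J$ be an observation of $\mb A$ with information matrix $J$, and let $\Phi=\mathrm{Cov}(\mb A|\mb Z,\mb Y_J)$, a random matrix. Then $h(\mb A|\mb Z,\mb Y_J)$ is continuous on $J\succeq0$. At $J\succ0$, its first and second derivatives in a symmetric direction $\Delta$ are $-\frac12\E\Tr(\Phi\Delta)$ and $\frac12\E\Tr(\Phi\Delta\Phi\Delta)\ge0$.
\end{lemma}

For a $2mn\times2mn$ matrix $G$, let $G^\circ$ denote its upper-left $mn\times mn$ submatrix.

\begin{lemma}
\label{lem:rigid}
Let $\rho\in\mathcal P$. Suppose that a sequence of pairs $G_1,G_2\succeq0$ of $2mn\times2mn$ matrices, where $n$ may vary, satisfies
\begin{equation}
\label{eq:three}
\|G_i^\circ-I\|_2\to0,\qquad\overline{G_i}\preceq F(Q(\rho))+o(1)I,\qquad\tau(G_1MG_2M^T)\to0.
\end{equation}
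Then $\rho\in\cQ$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:rigid}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:conv}]
We suppress the index $j$. Take a code of some length $n$ with rate at most $R_0(\sigma)+O(\delta)$ and error covariances at most $(1+\delta)D_i$. Put $\mb Z=(f(\mb X^n),\mb X_3^n)$.

Given $\mb Z$, the side information $\mb Y_i^n$ is equivalent to an observation of $(\mb X_1^n,\mb X_2^n)$ with information matrix $J_i\succeq0$, where $J_1-J_2=\Delta_1-\Delta_2$. This difference is nonsingular, so $J_1+J_2\succ0$. Define
\[
J(s_1,s_2,t)=J_1-\Delta_1+\begin{pmatrix}s_1\Lambda&tM\\tM^T&s_2\Lambda\end{pmatrix}.
\]
Then $J(1,0,1)=J_1$ and $J(0,1,-1)=J_2$. Moreover,
\begin{equation}
\label{eq:psd}
J(s_1,s_2,t)\succeq\tfrac{1+t}2J_1+\tfrac{1-t}2J_2\qquad\text{if }s_1\ge\tfrac{1+t}2,\ s_2\ge\tfrac{1-t}2,\ |t|\le1.
\end{equation}
We use only such points. They are positive definite when $|t|<1$.

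Let $\mb Y$ be the observation with information matrix $J(s_1,s_2,t)$, and let $h_0$ be the differential entropy of $\mathcal N(0,\delta^2I_{2m})$. Put
\[
H(s_1,s_2,t)=\tfrac1nh(\mb X_1^n,\mb X_2^n|\mb Z,\mb Y)-2h_0,\qquad
\phi_i(s_i)=\tfrac1nh(\mb X_i^n|\mb X_{3-i}^n,\mb Z,\mb Y)-h_0.
\]
Given $\mb X_{3-i}^n$, only the $i$th diagonal block of $J$ matters. Hence $\phi_i$ depends only on $s_i$, and so does the law of
\[
\Psi_i=\mathrm{Cov}(\mb X_i^n|\mb X_{3-i}^n,\mb Z,\mb Y).
\]

\emph{Step 1: Entropy estimates.} The rate is at least $\frac1nI(\mb X^n;f(\mb X^n)|\mb Y_1^n)$, which equals
\[
h(\mb X|\mb Y_1)-\tfrac1nh(\mb X_3^n|f(\mb X^n),\mb Y_1^n)-H(1,0,1)-2h_0.
\]
The second entropy is at most that of $\mathcal N(0,(1+\delta)\Sigma_1)$. The definition of $R_0$ now gives $H(1,0,1)\ge\gamma-O(\delta)$.

Decoder $1$ estimates $\mb X_1$ with error covariance at most $(1+\delta)\delta^2I$. By the chain rule and the Gaussian maximum entropy bound, $H(1,s,1)\le\phi_2(s)+O(\delta)$ for $0\le s\le1$. Decoder $2$ estimates $\mb X_2$ equally well, so $\phi_2(1)\le O(\delta)$. Combining these estimates and their counterparts with the decoders exchanged,
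\begin{equation}
\label{eq:ends}
\phi_i(0)\ge\gamma-O(\delta),\qquad\phi_i(1)\le O(\delta),\qquad H(1,1,\pm1)\le O(\delta).
\end{equation}

\emph{Step 2: The matrices $\Psi_i^\circ$ are nearly scalar.} This step is a stability form of the single-crossing argument of~\cite{GWSV}. The constraint on $\mb X_i$ at Decoder $3-i$ gives, for every $s_i\ge0$,
\begin{equation}
\label{eq:Psi}
\E\overline{\Psi_i}\preceq\sigma F(Q)+O(\delta)I.
\end{equation}
Let $\mu_i(s)=\frac1m\E\tau(\Psi_i^\circ)$ and $v_i(s)=\frac1m\E\|\Psi_i^\circ-\mu_i(s)I\|_2^2$, both evaluated at $s_i=s$. On $(0,1)$, Lemma~\ref{lem:immse} gives
\[
\phi_i'=-\tfrac m2\mu_i,\qquad\mu_i'=-\mu_i^2-v_i.
\]
By (\ref{eq:Psi}), $\mu_i\le\sigma'$ for some $\sigma'=\sigma+O(\delta)$. Put $\mu^*(s)=\sigma'/(1+s\sigma')$ and $\xi_i=\mu^*-\mu_i$. Then $\xi_i(0+)\ge0$ and
\begin{equation}
\label{eq:ode}
\xi_i'=v_i-(\mu^*+\mu_i)\xi_i,
\end{equation}
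so $\xi_i\ge0$. Also $\phi_i(0)-\phi_i(1)=\gamma+O(\delta)-\frac m2\int_0^1\xi_i$. Comparing with (\ref{eq:ends}) yields
\begin{equation}
\label{eq:xi}
\int_0^1\xi_i\,ds=O(\delta),\qquad\phi_i(1)\ge-O(\delta).
\end{equation}
Multiplying (\ref{eq:ode}) by $1-s$ and integrating by parts gives $\int_0^1(1-s)v_i\,ds=O(\delta)$.

Since $\delta=\sigma^9$, there is therefore one point $s\in[1-2\sigma^3,1-\sigma^3]$ at which $\xi_i(s)=O(\sigma^6)$ and $v_i(s)=O(\sigma^3)$ for both $i$. We fix this $s$. As $\mu^*(s)=\sigma+O(\sigma^2)$, at $s_i=s$ we have
\begin{equation}
\label{eq:white}
\E\|\Psi_i^\circ-\sigma I\|_2^2=O(\sigma^3).
\end{equation}

\emph{Step 3: The entropy is nearly affine in $t$.} By Lemma~\ref{lem:immse}, $H$ is convex in $t$. Hence (\ref{eq:ends}) gives $H(1,1,\pm\frac12)\le O(\delta)$. The derivatives of $H$ in $s_1$ and $s_2$ are bounded in absolute value by $\frac12\Tr K_{\mb X}$, so $H(s,s,\pm\frac12)\le O(\sigma^3)$. These points satisfy (\ref{eq:psd}) for small $\sigma$. On the other hand, conditioning reduces entropy, so (\ref{eq:xi}) gives
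\[
H(s,s,0)\ge\phi_1(s)+\phi_2(s)\ge\phi_1(1)+\phi_2(1)\ge-O(\delta).
\]
By the mean value theorem, $\partial_t^2H(s,s,t)=O(\sigma^3)$ at some $t\in(-\frac12,\frac12)$. Let $\Phi=\mathrm{Cov}(\mb X_1^n,\mb X_2^n|\mb Z,\mb Y)$ at this point. Lemma~\ref{lem:immse} then says that
\begin{equation}
\label{eq:flat}
\E\tau(\Phi\Delta\Phi\Delta)=O(\sigma^3),\qquad\Delta=\begin{pmatrix}0&M\\M^T&0\end{pmatrix}.
\end{equation}

\emph{Step 4: Extracting the matrices.} At the same point, put $G_i=\sigma^{-1}\E[\Psi_i|\mb Z,\mb Y]$. By the law of total covariance, $\Phi\succeq\sigma\diag(G_1,0)$ and $\Phi\succeq\sigma\diag(0,G_2)$. The quantity $\tau(\Phi\Delta\Phi'\Delta)$ is nondecreasing in each of the positive semidefinite arguments $\Phi$ and $\Phi'$. Therefore
\[
\tau(\Phi\Delta\Phi\Delta)\ge\sigma^2\tau(G_1MG_2M^T).
\]
Together with (\ref{eq:Psi}), (\ref{eq:white}), (\ref{eq:flat}) and Jensen's inequality, this gives
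\[
\E\|G_i^\circ-I\|_2^2=O(\sigma),\qquad\E\overline{G_i}\preceq F(Q)+O(\sigma)I,\qquad\E\tau(G_1MG_2M^T)=O(\sigma).
\]
Now take many independent samples of $(G_1,G_2)$ and form their direct sum within each $n\times n$ block. By the law of large numbers, this produces deterministic matrices of larger order that satisfy the same three estimates. As $j\to\infty$ they satisfy (\ref{eq:three}), and Lemma~\ref{lem:rigid} completes the proof.
\end{proof}

\subsection{Proofs of the Main Results}
\label{sec:proofs}

It remains to choose the system.

\begin{proposition}
\label{prop:universal}
There is one system with the following two properties.
\begin{enumerate}
\item No set $\mathcal Z$ with $\cQ_0\subseteq\mathcal Z\subseteq\cQ$ is tame.
\item From a Turing machine one can compute finitely many rational affine equations in $\rho$ that have a solution in $\cQ_0$ if the machine halts, and no solution in $\cQ$ otherwise.
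\end{enumerate}
\end{proposition}

\begin{proof}
See Appendix~\ref{app:universal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Use the system of Proposition~\ref{prop:universal}, and let $k_0=2r(L+2)=2m$. Decrease $\sigma_0$ if necessary, so that $D_i\prec K_{\mb X|\mb Y_i}$ throughout the family.

1) By Propositions~\ref{prop:ach} and~\ref{prop:conv}, the set
\[
\mathcal Z=\big\{\rho\in\mathcal P:\ R(\mb D(\rho,\sigma))\le R_0(\sigma)+c\sigma^9\text{ for all }\sigma\in(0,\sigma_0]\big\}
\]
lies between $\cQ_0$ and $\cQ$. It would be tame if $R$ were tame, contrary to Proposition~\ref{prop:universal}.

2) Suppose that the true inequalities can be enumerated. For rational $\rho$ and $\sigma\le\sigma_0$, the number $R_0(\sigma)$ is computable, and $\mb D(\rho,\sigma)$ has algebraic entries in the original coordinates. Since $R$ is continuous and nonincreasing, the inequality
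\begin{equation}
\label{eq:test}
R(\mb D(\rho,\sigma))>R_0(\sigma)+c\sigma^9
\end{equation}
holds if and only if $R(\mb D')>x$ for some rational $x>R_0(\sigma)+c\sigma^9$ and some rational $\mb D'$ with $D_i\prec D_i'\prec K_{\mb X|\mb Y_i}$. Thus (\ref{eq:test}) can be confirmed in finite time whenever it is true.

Given a Turing machine, compute the equations $\lambda_i(\rho)=0$ of Proposition~\ref{prop:universal} and a rational Lipschitz constant $\kappa$ for the $\lambda_i$. For $j=1,2,\dots$, put $\sigma_j=\sigma_0/j$ and compute a finite rational $\sigma_j^9$-net of $\mathcal P$. Keep the points of the net at which every $|\lambda_i|$ is at most $\kappa\sigma_j^9$. Search for a $j$ such that (\ref{eq:test}) holds with $\sigma=\sigma_j$ at all the points kept.

If the machine halts, the equations have a solution in $\cQ_0$. For each $j$, a net point within $\sigma_j^9$ of that solution is kept, and it violates (\ref{eq:test}) by Proposition~\ref{prop:ach}. So the search never succeeds.

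Conversely, suppose that the search never succeeds. Then for each $j$ some kept point $\rho_j$ violates (\ref{eq:test}). A limit point of the $\rho_j$ solves the equations, and it lies in $\cQ$ by Proposition~\ref{prop:conv}. So the machine halts.

The search therefore succeeds exactly for the machines that do not halt. This is impossible, since those machines do not form a recursively enumerable set.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dich}]
Powers of a degraded source are degraded, so (\ref{eq:degraded}) applies to them, possibly with the decoders exchanged. It shows that $e^{2R}$ is semialgebraic. Hence $R$ is tame, and for a rational source it is computable by Tarski's decision procedure.

If the source is not degraded, both signs occur among the $\nu_j$. In the $N$th power each $\nu_j$ is repeated $N$ times. For $N\ge k_0$, the sum of the $k_0$ smallest absolute values of either sign does not depend on $N$, while the total for each sign grows linearly. All large powers are thus $k_0$-mismatched, and Theorem~\ref{thm:main} applies.
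\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bounds}]
For the first claim, take the system with $r=L=1$ and $C_1=1$. Then $2m=6$ and $\cQ=\{0\}$. With $\rho=1$, Proposition~\ref{prop:conv} shows that (\ref{eq:test}) holds for all small $\sigma$. The second part of Proposition~\ref{prop:ach} then gives $R_{\mathrm{mLB}}<R$.

For the second claim, note that the rate and distortions of the $n$-letter Gaussian scheme depend only on three $kn\times kn$ information matrices. By Carath\'eodory's theorem, time sharing needs a bounded number of them. The optimized rate is therefore a tame upper bound on $R$, and by Theorem~\ref{thm:main} it cannot equal $R$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:weighted}]
With $x_i=\Tr(\Theta_iD_i)$, the optimal rate under the weighted constraints is at most $R(\mb D)$. By Theorem~\ref{thm:main}, it suffices to show that its supremum over rational $\Theta_1,\Theta_2\succ0$ equals $R(\mb D)$.

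By convexity and monotonicity there are $\Theta_i^*\succeq0$ with
\[
R(E_1,E_2)\ge R(\mb D)-\sum_i\Tr\big(\Theta_i^*(E_i-D_i)\big)\qquad\text{for all }E_1,E_2\succ0.
\]
Choose rational $\Theta_i$ with $\Theta_i^*\prec\Theta_i\prec\Theta_i^*+\epsilon I$. The weighted constraints then imply $R(E_1,E_2)\ge R(\mb D)-\epsilon\Tr(D_1+D_2)$.
\end{proof}

\section{Concluding Remarks}
\label{sec:concl}

When $D_i\preceq K_{\mb X|\mb Y_i}$, the scaled identity theorem of~\cite{UW} solves every source for which $D_1$ and $D_2$ are proportional, after a change of coordinates. Theorem~\ref{thm:main} shows that some restriction of this kind is unavoidable. For a $k_0$-mismatched source, a formula can cover only part of the distortion constraints, however simple the source may be.

Several questions remain open. The constant $k_0$ can be read off from Appendix~\ref{app:universal}, but it is large, and we have not tried to reduce it. The results say nothing about a bivariate source without blocking. They concern the function $R$, and do not assert that an individual value $R(\mb D)$ is a noncomputable number. Finally, the construction needs the two decoders to weight the source differently. It does not settle the problem in which both use the ordinary trace constraint at arbitrary distortion levels.

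\appendices

\section{}
\label{app:rigid}

Both appendices use three elementary rounding facts for sequences of matrices that are bounded in operator norm. In these facts, distances and limits refer to $\|\cdot\|_2$.
\begin{itemize}
\item If $x$ is symmetric and $x^2-x\to0$, then $x$ is within $o(1)$ of a projection. (Round the eigenvalues.)
\item If $x$ is square and $x^Tx-I\to0$, then $x$ is within $o(1)$ of an orthogonal matrix. (Round the singular values.)
\item A fixed number of projections whose pairwise products tend to $0$ are within $o(1)$ of mutually orthogonal projections. (Compress each to the complement of the previous ones, and round.)
\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:rigid}]
Put $Q=Q(\rho)$ and $\beta=\Tr(BQ)$. The diagonal blocks of $A$ vanish, so $\Tr(\Gamma Q)=2\beta$. In this proof, $x\sim y$ means $\|x-y\|_1\to0$.

Let $a_i=(G_i^\circ)^{1/2}$, so that $\|a_i-I\|_2\to0$. Let $Z_i$ be the lower-left $mn\times mn$ submatrix of $G_i$, multiplied on the right by the pseudoinverse of $a_i$. Put $T_i=\binom{a_i}{Z_i}$. By the Schur complement, $T_iT_i^T\preceq G_i$, and the two matrices agree outside the lower-right submatrix.

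The matrices $F(Q)+o(1)I-\overline{G_i}$ in (\ref{eq:three}) are positive semidefinite and bounded, and their upper-left parts tend to zero. Hence their off-diagonal parts tend to zero as well. It follows that
\begin{equation}
\label{eq:moments}
\overline{Z_iZ_i^T}\preceq Q+o(1)I,\qquad\|Z_i\|_2=O(1),\qquad\overline{Z_i}=\overline{Z_ia_i}+o(1)\to Q.
\end{equation}
Since $\|T_1^TMT_2\|_2^2\le\tau(G_1MG_2M^T)\to0$, we also have
\begin{equation}
\label{eq:riccati}
Z_1^T\Gamma Z_2\sim(B+I)Z_2+Z_1^T(B-I).
\end{equation}
Taking traces gives $\tau(Z_1^T\Gamma Z_2)\to2\beta$, while (\ref{eq:moments}) gives $\tau(Z_i^T\Gamma Z_i)\le2\beta+o(1)$. Thus $\tau((Z_1-Z_2)^T\Gamma(Z_1-Z_2))\to0$, and so $\|Z_1-Z_2\|_2\to0$.

We may therefore replace both matrices in (\ref{eq:riccati}) by $Z=Z_1$. The antisymmetric part of the resulting relation gives $Z\sim Z^T$. Using this in the linear terms,
\begin{equation}
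\label{eq:riccati2}
Z^T\Gamma Z\sim BZ^T+Z^TB.
\end{equation}

We next show that $Z$ is close to a projection. Let $Z=\sum_jz_ju_jv_j^T$ be a singular value decomposition. With sums restricted to $z_j>\epsilon$, put
\[
\Pi=\sum u_ju_j^T,\qquad\Pi'=\sum v_jv_j^T,\qquad Z^\dagger=\sum z_j^{-1}u_jv_j^T.
\]
Then $Z^\dagger Z^T=\Pi$, $Z^TZ^\dagger=\Pi'$ and $\|Z^\dagger\|\le1/\epsilon$. Let $\epsilon\to0$ so slowly that the error in (\ref{eq:riccati2}) is $o(\epsilon)$. We have $Z\Pi'\sim Z$ and $Z\Pi\sim Z^T\Pi\sim Z^T\sim Z$. Multiplying (\ref{eq:riccati2}) by $Z^\dagger$ and taking traces gives
\[
\tau(B\Pi')+\tau(B\Pi)=\tau(\Gamma Z\Pi)+o(1)\to2\beta.
\]
Consequently,
\begin{align*}
\|B^{1/2}(Z-\Pi)\|_2^2+\|B^{1/2}(Z-\Pi')\|_2^2
&=2\tau(BZZ^T)-2\tau(BZ\Pi)-2\tau(BZ\Pi')+\tau(B\Pi)+\tau(B\Pi')\\
&\le2\beta-4\beta+2\beta+o(1).
\end{align*}
Hence $\|Z-\Pi\|_2\to0$ and $\overline\Pi\to Q$.

Now (\ref{eq:riccati2}) gives $\Pi\Gamma\Pi-B\Pi-\Pi B\to0$. This sequence is bounded in operator norm, so the convergence also holds in $\|\cdot\|_2$, which we use from here on. Multiplying on both sides by $\Pi$ gives $\Pi A\Pi\to0$. Multiplying on the left by $I-\Pi$ gives $(I-\Pi)B\Pi\to0$, and hence $B\Pi-\Pi B\to0$.

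The $b_l$ are distinct, so $\Pi$ is within $o(1)$ of a block diagonal projection $\diag(\pi_0,\dots,\pi_{L+1})$. We obtain $\pi_0C_l\pi_l\to0$ for $1\le l\le L$, and $\pi_l\pi_{L+1}\to0$ for $0\le l\le L$. For $l\le L$ we have $\overline{\pi_l}\to\rho$, while $\overline{\pi_{L+1}}\to I-\rho$. Therefore
\[
\|I-\pi_l-\pi_{L+1}\|_2^2=r-\tau(\pi_l)-\tau(\pi_{L+1})+2\tau(\pi_l\pi_{L+1})\to0.
\]
Thus $\pi_l-\pi_0\to0$ for $l\le L$. It follows that $\pi_0C_l\pi_0\to0$ for all $l$, and so $\rho\in\cQ$.
\end{proof}

\section{}
\label{app:universal}

This appendix proves Proposition~\ref{prop:universal}. We write down fixed matrix relations that read an arbitrary graph from the digits of one number. Storing a tape in the digits of a real number is a standard device~\cite{Moore}. Fixed relations with an undecidable exact membership problem appear in~\cite{FMS}; that kind of undecidability does not by itself rule out approximation, which is what we need. See also~\cite{Wyd}. Below, $x\approx x'$ means $\|x-x'\|_2\to0$ along a sequence.

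\subsection{From Machines to Graphs}

A \emph{game} consists of finite sets of questions and answers, a distribution on pairs of questions $(x,x')$, and a set of accepted answer pairs for each $(x,x')$. A \emph{synchronous strategy} assigns to each question $x$ complex $n\times n$ Hermitian projections $p_{xa}$, one for each answer $a$, that sum to $I$. It answers $(a,a')$ to $(x,x')$ with probability $\tau(p_{xa}p_{x'a'})$.

\begin{theorem}[{\cite{JNVWY}; see \cite[Theorem 1.1]{BCV} for this form}]
\label{thm:MIP}
From a Turing machine one can compute a game with the following property. If the machine halts, some synchronous strategy is accepted with probability $1$. Otherwise, every synchronous strategy is accepted with probability at most $1/2$.
\end{theorem}

Let $q$ be the number of questions. We form the usual game graph~\cite{MRV,MSS}. Its vertices are the pairs $(x,a)$. Join $(x,a)$ to $(x,a')$ when $a\ne a'$. Join $(x,a)$ to $(x',a')$ when these questions have positive probability and these answers are rejected. Loops are allowed. If necessary, add one vertex with a loop so that the number $N$ of vertices is even. Label the vertices $0,\dots,N-1$. The graph has two properties.

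\begin{itemize}
\item[(G1)] If the machine halts, there are real projections $p_0,\dots,p_{N-1}$ of even order with $p_ap_b=0$ on all edges and $\sum_a\tau(p_a)=q$.
\item[(G2)] If there is a sequence of tuples of real projections with $p_ap_b\approx0$ on all edges and $\sum_a\tau(p_a)\to q$, then the machine halts.
\end{itemize}

For (G1), replace the complex entries of a perfect strategy by real $2\times2$ matrices, and give the added vertex the zero projection. For (G2), round the projections of each question to mutually orthogonal ones. Their traces sum to at most $1$ for each question and to $q-o(1)$ in total. An $o(1)$ change therefore makes them sum to $I$ for each question. The resulting strategies are accepted with probability tending to $1$.

\subsection{A Fixed Set of Relations}

A \emph{letter} $\ell$ consists of a step $g_\ell\in\{u,u^T,v,v^T\}$ and two flags, called \emph{diagonal} and \emph{edge}, each of which may be set or not. Assign to the sixteen letters distinct digits $\theta_\ell\in\{0,3,\dots,45\}$.

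The unknowns are $n\times n$ orthogonal matrices $u,v,w$ and projections $s,p,p'$ and $e_\ell$, one for each letter. Put $y=(w+w^T)/2$, so that $\|y\|\le1$. The relations are
\begin{gather}
uv=vu,\qquad pv=vp,\qquad p'u=up',\qquad py=yp,\label{eq:R1}\\
\textstyle\sum_\ell e_\ell=I,\qquad y\,g_\ell e_\ell=g_\ell e_\ell\,(48y-\theta_\ell I),\label{eq:R2}\\
(p-p')e_\ell=0\ \text{ for diagonal letters},\qquad pp'e_\ell=0\ \text{ for edge letters}.\label{eq:R3}
\end{gather}
An \emph{approximate solution} is a sequence of such tuples for which the relations hold with $\approx$ in place of equality.

Consider a graph on $\{0,\dots,N-1\}$ with $N$ even. Take a closed tour $z_0=(0,0),z_1,\dots,z_{N^2-1}$ of the grid $\{0,\dots,N-1\}^2$ that uses unit steps and visits each cell once. Extend it periodically. For $z_j=(a,b)$, let the letter $\ell_j$ record the step to $z_{j+1}$, whether $a=b$, and whether $a$ and $b$ are joined. Here $u$ and $v$ stand for increasing the first and second coordinates. Define the rational numbers
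\[
\alpha_j=\sum_{i\ge0}\theta_{\ell_{j+i}}48^{-i-1}\in[0,1),\qquad\text{so that}\qquad48\alpha_j-\theta_{\ell_j}=\alpha_{j+1}.
\]
If $\alpha_i=\alpha_j$, the tours starting at $z_i$ and $z_j$ take the same steps. The grid is then invariant under translation by $z_j-z_i$, so $z_i=z_j$. Thus $\alpha_0,\dots,\alpha_{N^2-1}$ are distinct. We impose the trace conditions
\begin{equation}
\label{eq:traces}
\tau(s)=N^{-2},\qquad\tau\big(s(y-\alpha_0I)^2\big)=0,\qquad\tau(p)=q/N.
\end{equation}

\begin{lemma}
\label{lem:tour}
Projections as in (G1) yield a solution of (\ref{eq:R1})--(\ref{eq:R3}) that satisfies (\ref{eq:traces}). An approximate solution that satisfies (\ref{eq:traces}) in the limit yields a sequence as in (G2).
\end{lemma}

\begin{proof}
For the first claim, place a copy of the space on which the $p_a$ act at each cell. Let $u$ and $v$ be the cyclic shifts of the two grid coordinates. The other unknowns act cell by cell. At $z_j=(a,b)$, let $p=p_a$ and $p'=p_b$, and let $w$ be a direct sum of plane rotations through the angle $\arccos\alpha_j$. At that cell, let $e_\ell$ be the identity for $\ell=\ell_j$ and zero otherwise. Let $s$ be the projection onto the cell $z_0$. All the conditions hold by inspection.

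For the second claim, put $x_j=u^av^bs$ for $z_j=(a,b)$. We show by induction that
\begin{equation}
\label{eq:walk}
yx_j\approx\alpha_jx_j,\qquad e_{\ell_j}x_j\approx x_j.
\end{equation}
The first relation holds for $j=0$ by (\ref{eq:traces}). If it holds for $j$, then (\ref{eq:R2}) gives
\[
y\,(g_\ell e_\ell x_j)\approx(48\alpha_j-\theta_\ell)\,g_\ell e_\ell x_j.
\]
For $\ell\ne\ell_j$ the scalar has absolute value greater than $1$. Since $\|y\|\le1$, this forces $e_\ell x_j\approx0$, and so $e_{\ell_j}x_j\approx x_j$. The case $\ell=\ell_j$ then gives the first relation for $j+1$, because $x_{j+1}\approx g_{\ell_j}x_j$.

Now restrict to $0\le j<N^2$. The $\alpha_j$ are distinct, $y$ is symmetric, and $py\approx yp$. Hence $x_i^Tx_j\approx0$ and $x_i^Tpx_j\approx0$ for $i\ne j$. The projections $x_jx_j^T$ have total trace tending to $1$, so $\sum_jx_jx_j^T\approx I$.

Put $p_a=su^{-a}pu^as$. For $z_j=(a,b)$, the relations (\ref{eq:R1}) give $x_j^Tpx_j\approx p_a$. Therefore
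\[
px_j\approx\sum_ix_ix_i^Tpx_j\approx x_jp_a,\qquad p_a\approx(px_j)^T(px_j)\approx p_a^2.
\]
By (\ref{eq:R3}) and (\ref{eq:walk}) at the cell $(b,b)$, we have $p'u^bv^bs\approx u^bv^bs\,p_b$. Multiplying on the left by $u^{a-b}$ gives $p'x_j\approx x_jp_b$. If $a$ and $b$ are joined, then $0\approx pp'x_j\approx x_jp_ap_b$, and so $p_ap_b\approx0$.

Finally, $\tau(p)=\sum_j\tau(x_j^Tpx_j)+o(1)=N\sum_a\tau(p_a)+o(1)$. Hence $\sum_a\tau(p_a)/\tau(s)\to q$. Restrict the $p_a$ to the range of $s$ and round them to projections.
\end{proof}

\subsection{From Relations to a System}

Write each projection among the unknowns as $(I+g)/2$, where $g$ is orthogonal, and add the relation $g=g^T$. All unknowns are now orthogonal. Call an unknown or its transpose a \emph{symbol}. Each relation has the form $\sum_\omega\lambda_\omega\omega=0$, with rational coefficients and with $\omega$ ranging over words in the symbols.

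Let $\Omega$ be a finite set of words that is closed under deleting the first symbol. We require it to contain the empty word $\varnothing$, all symbols, all words in the relations, and all words in the expansions of $s$, $sy$, $sy^2$ and $p$. Put $r=|\Omega|$. For $n\times n$ matrices $o_\omega$, $\omega\in\Omega$, consider the equations
\begin{equation}
\label{eq:lin}
o_\omega^To_\omega=o_\varnothing^To_\varnothing,\qquad o_\varnothing^To_{g\omega}=o_{g^T}^To_\omega,\qquad\sum_\omega\lambda_\omega\,o_\varnothing^To_\omega=0.
\end{equation}
The first is imposed for each word, the second for each word $g\omega\in\Omega$ with first symbol $g$, and the third for each relation. If $O$ is the $rn\times n$ matrix obtained by stacking the $o_\omega$, each equation reads $O^TC_lO=0$ for a rational $r\times r$ matrix $C_l$. These matrices form our system. They do not depend on any graph.

\begin{lemma}
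\label{lem:lin}
A solution of the relations yields $\rho\in\cQ_0$ with $\Tr\rho=1$ and $r\rho_{\omega\varnothing}=\tau(\omega)$ for all $\omega\in\Omega$. Conversely, each $\rho\in\cQ$ with $\Tr\rho=1$ yields an approximate solution with $\tau(\omega)\to r\rho_{\omega\varnothing}$ for all $\omega\in\Omega$.
\end{lemma}

\begin{proof}
For the first claim, let $o_\omega$ be the value of the word $\omega$, and take $\pi=OO^T/r$.

For the second, the projections $\pi$ that define $\rho$ have rank $n(1+o(1))$. After an $o(1)$ change we may assume that the rank is $n$. Write $\pi=OO^T/r$ with $O^TO=rI$. Then (\ref{eq:lin}) holds with $\approx$. The first equation and $O^TO=rI$ give $o_\omega^To_\omega\approx I$, so we may round each $o_\omega$ to an orthogonal matrix. Multiplying $O$ on the right by $o_\varnothing^T$ preserves $OO^T$ and makes $o_\varnothing=I$.

The second equation now gives $o_{g^T}\approx o_g^T$ and $o_{g\omega}\approx o_go_\omega$. So $o_\omega$ is within $o(1)$ of the word $\omega$ evaluated at the matrices $o_g$. By the third equation, these matrices satisfy the relations approximately. Rounding those $(I+o_g)/2$ that represent projections completes the proof.
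\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:universal}]
Under the substitution $\tau(\omega)=r\rho_{\omega\varnothing}$, the traces of $s$, $sy$, $sy^2$ and $p$ become rational linear functions of $\rho$. For the second part of the proposition, take the equation $\Tr\rho=1$ together with (\ref{eq:traces}) for the graph of the given machine. The claim follows from (G1), (G2) and Lemmas~\ref{lem:tour} and~\ref{lem:lin}.

For the first part, suppose that $\cQ_0\subseteq\mathcal Z\subseteq\cQ$ and that $\mathcal Z$ is tame. Let $\mathcal A$ be the set of real $\alpha$ for which some $\rho\in\mathcal Z$ satisfies $\Tr\rho=1$, $\tau(s)>0$ and $\tau(s(y-\alpha I)^2)=0$. Then $\mathcal A$ is tame.

Apply the first claim of Lemma~\ref{lem:tour} to the graph on $N$ vertices with no edges, with $q=0$ and all $p_a=0$. This shows that $\mathcal A$ contains a number whose base-$48$ expansion has least period $N^2$, for every even $N$. So $\mathcal A$ is infinite.

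On the other hand, let $\alpha\in\mathcal A$. By Lemma~\ref{lem:lin}, some approximate solution has a bounded sequence $x\not\approx0$ with $yx\approx\alpha x$, namely $x=s$. Any number $\alpha$ with this property lies in $[-1,1]$. By (\ref{eq:R2}), some $48\alpha-\theta_\ell$ has the same property, with $g_\ell e_\ell x$ in place of $x$. Iterating, we see that for every $j$ the set $\mathcal A$ is covered by $16^j$ intervals of length $2\cdot48^{-j}$. So $\mathcal A$ contains no interval.

An infinite set that contains no interval is not a finite union of points and intervals. This contradicts the tameness of $\mathcal A$.
\end{proof}

\end{document}
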